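\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{workedexample}{colback=blue!3,colframe=blue!45!black,boxrule=0pt,leftrule=2pt,arc=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Jhat}{\widehat{J}}

\title{Score Inflation From One Cosine Identity:\\A Short Proof of the One-Bit Fingerprinting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A benchmark can be overfit even if it only reveals which of two candidates
scored higher. \citet{gallego2026} proves that $k$ such comparisons on a pool
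of $N$ instances can inflate a score by order $\sqrt{k/N}$, in expectation and
with high probability, when candidates can fingerprint instances. That proof
combines a fourth-moment lemma, conditioning on cell counts, a Chernoff bound
and McDiarmid's inequality. We replace all four by one identity for the mean of
a product of cosines. Summing it gives the expectation bound, and expanding a
product gives the tail bound. The proof also improves both constants and needs
a pool only a quarter as large.
\end{abstract}

\section{Introduction}\label{sec:intro}

A search loop that keeps the better of two programs learns something about its
evaluation pool in every round. How far can the measured score then drift from
the true one? The main theorem of \citet[Theorem~B.6]{gallego2026} shows that
the standard $\sqrt{k/N}$ upper bound for $k$ bits of feedback is attained. The
attack splits the instances into $m$ equally likely cells, pairs the cells, and
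spends one comparison per pair to learn which of the two is more frequent in
the pool. Its gain is proportional to $\sum_t|\Delta_t|$, where $\Delta_t$ is
the difference between the two counts in pair $t$.

Two things make this sum awkward: the absolute values, and the dependence among
the $\Delta_t$. The original proof handles the first by moment interpolation
and the second by bounded differences. Our observation is that
\textbf{replacing each absolute value by a squared sine removes both
difficulties}. The vector $\Delta$ is the endpoint of a simple random walk, and
each step of that walk multiplies the mean of a product of cosines by a fixed
number.

The note makes two contributions.
\textbf{(i)~A shorter proof} of the full theorem
(Section~\ref{sec:results}), in which the only probabilistic inequality is
Markov's.
\textbf{(ii)~Stronger conclusions from the same computation}: better constants
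on a wider range (Table~\ref{tab:compare}), and a version for a strict
$(1{+}1)$ loop, whose comparator changes after each promotion
(Appendix~\ref{app:loop}). The model and the pairing attack are Gallego's; what
changes is the analysis.

\section{Setting: one pool, one bit per query}\label{sec:setup}

\begin{definition}[Scores and comparisons]
A candidate $c$ earns a payoff $Y(c,\xi)\in[a,b]$ on an instance $\xi\in\Xi$;
put $B\coloneqq b-a$. The harness holds a pool $D=(\xi_1,\dots,\xi_N)$ of
independent draws from a law $P_0$. The population and measured scores are
\[
J(c)\coloneqq\E_{\xi\sim P_0}Y(c,\xi),
\qquad
\Jhat_D(c)\coloneqq\frac1N\sum_{i\le N}Y(c,\xi_i).
\]
A comparison query $(c,c')$ returns $1$ if $\Jhat_D(c)>\Jhat_D(c')$, returns
$0$ if $\Jhat_D(c)<\Jhat_D(c')$, and may return either bit on a tie.
\end{definition}

\begin{assumption}[Richness $\mathrm R(m,\sigma)$]\label{ass:rich}
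Fix $\sigma>0$ and $\mu_0\in[a+\sigma,b-\sigma]$. Some measurable map
$\varphi:\Xi\to[m]$ sends $P_0$ to the uniform law on $[m]$, and each
$v:[m]\to\{-1,0,1\}$ is realized by a candidate $c_v$ with payoff
$Y(c_v,\xi)=\mu_0+\sigma v(\varphi(\xi))$. We write $c_0$ for the candidate
with $v\equiv0$.
\end{assumption}

\section{The lower bound and its proof}\label{sec:results}

A \emph{simple random walk} on $\mathbb Z^T$ starts at the origin. Each step,
independently, picks a uniform coordinate and adds a fair $\pm1$ to it.

\begin{lemma}[Cosine products]\label{lem:cos}
Let $\Delta$ be the position of this walk after $N\ge2T$ steps. Put
$\lambda\coloneqq\sqrt{T/N}$, $\theta\coloneqq\arcsin\lambda$ and
$C_t\coloneqq\cos(2\theta\Delta_t)$. For every $A\subseteq[T]$,
\[
\E\prod_{t\in A}C_t=\Bigl(1-\frac{2|A|}{N}\Bigr)^{N}\le5^{-|A|}.
\]
\end{lemma}

\begin{proof}
The two numbers $\cos(2\theta(x\pm1))$ average to
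$\cos(2\theta)\cos(2\theta x)=(1-2\lambda^2)\cos(2\theta x)$. A step picks a
coordinate in $A$ with probability $|A|/T$ and otherwise leaves the product
alone. So each step multiplies the mean of the product, initially $1$, by
$1-2\lambda^2|A|/T=1-2|A|/N$. This factor lies in $[0,e^{-2|A|/N}]$, and
$e^2>5$.
\end{proof}

\begin{theorem}[One-bit fingerprinting]\label{thm:main}
Assume $\mathrm R(m,\sigma)$ with $m$ even and $m\le N$. Some deterministic
proposer makes $T=m/2$ comparison queries and, from the $T$ answers alone,
outputs a candidate $\widehat c$ such that
\begin{enumerate}
\item[(a)] $J(\widehat c)=\mu_0$ for every pool;
\item[(b)] $\E\,\Jhat_D(\widehat c)\ge\mu_0+\frac\sigma4\sqrt{m/N}$;
\item[(c)] $\Prob\bigl(\Jhat_D(\widehat c)\ge\mu_0+\frac\sigma{16}\sqrt{m/N}\bigr)\ge1-e^{-m/20}$.
\end{enumerate}
Hence a certificate $\widehat L\ge\Jhat_D(\widehat c)-\varepsilon$ with
$\varepsilon\le\frac\sigma{32}\sqrt{m/N}$ exceeds $J(\widehat c)$ with
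probability at least $1-e^{-m/20}$.
\end{theorem}

\begin{proof}
\emph{Construction.} For $t\in[T]$ let
$v_t\coloneqq\ind_{\{2t-1\}}-\ind_{\{2t\}}$ and
$\Delta_t\coloneqq\sum_{i\le N}v_t(\varphi(\xi_i))$. Each instance lands in a
uniform pair with a fair sign, so $\Delta$ is the walk of Lemma~\ref{lem:cos},
whose notation we keep. Query $t$ compares $c_{v_t}$ with $c_0$. Their measured
scores differ by $\sigma\Delta_t/N$, so the answer gives a sign
$s_t\in\{\pm1\}$ with $s_t\Delta_t=|\Delta_t|$, however ties are broken. Output
$\widehat c\coloneqq c_v$ with $v=\sum_ts_tv_t$. Then
\[
\Jhat_D(\widehat c)-\mu_0=\frac\sigma N\sum_t|\Delta_t|
=\frac{W}{\sqrt2}\,\sigma\sqrt{m/N},
\qquad\text{where}\quad
W\coloneqq\frac1T\sum_t\lambda|\Delta_t|.
\]

\emph{(a)} Every $v_t$ sums to zero over the cells, hence so does $v$.

\emph{(b)} Iterating $|\sin(y+\theta)|\le|\sin y|+\sin\theta$ gives
$|\sin(\theta x)|\le\lambda|x|$ for every integer $x$. Therefore
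\begin{equation}\label{eq:sine}
\lambda|\Delta_t|\ \ge\ \sin^2(\theta\Delta_t)\ =\ \frac{1-C_t}{2}.
\end{equation}
The lemma gives $\E C_t\le\frac15$, so $\E W\ge\frac25>\frac{\sqrt2}{4}$.

\emph{(c)} By convexity, $e^{-u}\le1-u/2$ on $[0,1]$, so \eqref{eq:sine} gives
$e^{-\lambda|\Delta_t|}\le(3+C_t)/4$. Multiply over $t$, expand, and apply the
lemma to each term:
\begin{equation}\label{eq:expand}
\E\,e^{-TW}\ \le\ \E\prod_{t}\frac{3+C_t}{4}
\ \le\ 4^{-T}\sum_{A\subseteq[T]}3^{T-|A|}\,5^{-|A|}
\ =\ \Bigl(\frac45\Bigr)^{T}\ \le\ e^{-T/5}.
\end{equation}
Markov's inequality yields
$\Prob(W<\frac1{10})\le e^{T/10}e^{-T/5}=e^{-m/20}$, and
$\frac1{10}>\frac{\sqrt2}{16}$.

\emph{Certificates.} On the event in (c),
$\widehat L\ge\mu_0+\frac\sigma{32}\sqrt{m/N}>J(\widehat c)$.
\end{proof}

The attack sees $k=m/2$ bits, so any sound certificate radius is
$\Omega(\sigma\sqrt{k/N})$. When $\sigma$ is of order $B$, this matches the
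standard upper bound, recalled as Theorem~\ref{thm:upper}.

\begin{table}[ht]
\centering\small
\caption{The two analyses of the pairing attack. Inflation is
$\Jhat_D(\widehat c)-J(\widehat c)$, in units of $\sigma\sqrt{m/N}$.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & \citet[Theorem~B.6]{gallego2026} & Theorem~\ref{thm:main}\\
\midrule
Range of even $m$ & $m\le N/4$ & $m\le N$\\
Mean inflation & $\ge1/8$ & $\ge1/4$\\
$\Prob(\text{inflation}<1/16)$ & $\le e^{-m/512}$ & $\le e^{-m/20}$\\
\midrule
Absolute values & fourth moment, Cauchy--Schwarz, Jensen & inequality \eqref{eq:sine}\\
Random pair sizes & conditioning, Chernoff bound & do not appear\\
Dependence between pairs & McDiarmid's inequality & Lemma~\ref{lem:cos}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Remark (what is saved).} The original argument can be trimmed by
taking the fourth moment of $\Delta_t$ directly, which avoids the conditioning
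and the Chernoff bound. Gallego also reports a formal verification of (b) that
skips the conditioning. The trimmed argument still needs moment interpolation
for (b) and, separately, the martingale inequality of \citet{mcdiarmid1989} for
(c); the formal development takes the latter as a hypothesis. Above, one
identity serves both parts and no concentration theorem is quoted.

\begin{workedexample}
\textbf{Worked example (a small pool).}\enspace Take Gallego's example
$(N,m)=(48,12)$ with $\sigma=B/2$. Six comparisons give expected inflation at
least $B/16$, up from $B/32$. The guaranteed probability of the event in (c)
rises from about $2\%$ to about $45\%$. That guarantee reaches $95\%$ at
$m=60$, where the original bound needs $m=1534$.
\end{workedexample}

\section{Related work}\label{sec:related}

\emph{Benchmark fingerprinting} in this form is due to \citet{gallego2026},
whose proof is the only earlier one of the theorem that we know.
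\emph{Adaptive data analysis} supplies its antecedents:
\citet[Appendix~A]{dwork2015} overfit by aggregating the signs of empirical
means, and \citet{blum2015} reach the rate $\sqrt{k/N}$ with their boosting
attack. Recently, \citet{gniewkowski2026} studied overfitting under one-bit
promotion feedback, mainly by experiment, and \citet{allouah2026} analyzed
feedback on several criteria.
\emph{The $\ell_1$ error of an empirical distribution} is a close relative of
$\sum_t|\Delta_t|$. \citet{berend2012} treat it by a route like Gallego's,
through binomial mean deviations and McDiarmid's inequality.
\emph{Fourier methods} are the source of our two ingredients. The identity in
Lemma~\ref{lem:cos} is the characteristic function of the simple random walk
\citep{polya1921} at particular frequencies. Inequality \eqref{eq:sine} is a
one-frequency substitute for the formula expressing $|x|$ as an integral of
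$1-\cos(ux)$, used for absolute moments by \citet{vonbahr1965} and
\citet{haagerup1981}.
\emph{Tail bounds from subset products}, as in \eqref{eq:expand}, follow the
idea of \citet{panconesi1997} and \citet{impagliazzo2010}. None of these tools
is new; our contribution is to combine them so that one computation proves the
whole theorem.

\section{Conclusion}\label{sec:conclusion}

The gain of the pairing attack is a multiple of the $\ell_1$ norm of a simple
random walk. Bounding that norm below by squared sines leaves quantities whose
joint means are explicit, and both the expectation and the lower tail follow in
a few lines.

\appendix

\section{Limitations and further work}\label{app:limitations}

The constants were rounded for easy checking and are not optimal. The proof has
not been machine-checked. We do not revisit Gallego's experiments or the
separate converse for diffuse laws. The upper bound below is the standard
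argument, and we claim no simplification of it.

\section{Matching bounds for the promotion loop}\label{app:loop}

Theorem~\ref{thm:main} does not depend on this appendix. We recall the upper
bound that it matches, then show that the lower bound survives when every
comparison must be made against the current incumbent.

\subsection{Upper bound: counting transcripts}

Suppose that in round $t\le T$ a proposer submits a candidate $c^{(t)}$ and
receives a symbol from a finite alphabet $\mathbb F_t$ with
$|\mathbb F_t|\ge2$. Each submission, and the output $\widehat c$, is a function
of the symbols already received and of a random seed independent of $D$. Put
$k\coloneqq\sum_t\log_2|\mathbb F_t|$. The following argument is the one used
by \citet{blum2015} and \citet[Theorem~B.3]{gallego2026}.

\begin{theorem}[Bounded leakage]\label{thm:upper}
Let $0<\beta<1$ and $r\coloneqq B\sqrt{((k+1)\ln2+\ln(1/\beta))/(2N)}$. With
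probability at least $1-\beta$, every
$c\in\{c^{(1)},\dots,c^{(T)},\widehat c\}$ satisfies $J(c)\ge\Jhat_D(c)-r$.
\end{theorem}

\begin{proof}
Fix the seed. There are $2^k$ full transcripts and at most
$2^k(\frac12+\frac14+\cdots)$ proper prefixes. So all the candidates in
question belong to a list of at most $2^{k+1}$ that does not depend on $D$. By
the inequality of \citet{hoeffding1963}, an average of $N$ independent
variables in $[a,b]$ exceeds its mean by more than $r$ with probability at most
$e^{-2Nr^2/B^2}=\beta/2^{k+1}$. Sum over the list.
\end{proof}

\subsection{Lower bound: a moving incumbent}

A \emph{strict $(1{+}1)$ loop} starts with incumbent $c_0$, compares each
proposal with the incumbent, keeps the one with the higher measured score
(either one on a tie), and outputs the last incumbent. \citet{gallego2026} sets
this case aside in a remark. The constants of the original theorem hold here as
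well.

\begin{theorem}[Strict promotion]\label{thm:loop}
Under the hypotheses of Theorem~\ref{thm:main}, some deterministic proposer
drives a strict $(1{+}1)$ loop in $T=m/2$ rounds to an incumbent $\widehat c$
with $J(\widehat c)=\mu_0$,
\[
\E\,\Jhat_D(\widehat c)\ge\mu_0+\tfrac\sigma8\sqrt{m/N},
\qquad
\Prob\bigl(\Jhat_D(\widehat c)\ge\mu_0+\tfrac\sigma{16}\sqrt{m/N}\bigr)\ge1-e^{-m/200}.
\]
\end{theorem}

\begin{proof}
\emph{Construction.} If the incumbent before round $t$ is $c_u$, propose
$c_{u+v_t}$. This candidate exists because $u$ is supported on earlier pairs.
It has population score $\mu_0$, and its measured score differs from the
incumbent's by $\sigma\Delta_t/N$. The final inflation is therefore
$(W^+/\sqrt2)\,\sigma\sqrt{m/N}$, where
$W^+\coloneqq\frac1T\sum_t\lambda\max(\Delta_t,0)$.

\emph{Bounds.} The law of $\Delta$ is unchanged when its coordinates are
multiplied by independent fair signs. Averaging over these signs gives
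$\E W^+=\frac12\E W\ge\frac15>\frac{\sqrt2}8$. The same averaging, followed by
an expansion as in \eqref{eq:expand}, gives
\[
\E\,e^{-TW^+}=\E\prod_t\frac{1+e^{-\lambda|\Delta_t|}}2
\le\E\prod_t\frac{7+C_t}{8}
\le\Bigl(\frac{7+1/5}{8}\Bigr)^T\le e^{-T/10}.
\]
By Markov's inequality,
$\Prob(W^+<\frac9{100})\le e^{-T/100}=e^{-m/200}$, and
$\frac9{100}>\frac{\sqrt2}{16}$.
\end{proof}

\end{document}
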